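# One Stress Test for All Machines: Sharp Bounds on Fund Runs by Low-Regret AI Investors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Different AI systems generate different runs in the same mutual fund redemption game. We determine how large runs can be across all systems whose regret, counted signal by signal, is at most $K$ over $T$ episodes. For every information structure, fictitious play from a pessimistic start is the worst case at all signals simultaneously, up to one episode's payoff in the regret allowance. We then evaluate informational remedies, assuming a uniform prior and both dominance regions. With additive private noise of size $\eta\to0$, excluding runs at a fundamental $\theta$ between the global games threshold and the upper dominance bound takes $T/K=e^{(I(\theta)+o(1))/\eta}$, for an explicit function $I$. Among all information structures with mean error at most $\eta$, we find the lowest worst-case run threshold when $T/K=\eta^{-1-p}$, and one disclosure policy that attains it for every $p>0$.

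**Keywords:** artificial intelligence; financial stability; global games; regret; information design.
**JEL classifications:** G01, G23, C72, D83.

## I. Introduction

When investors delegate redemption decisions to AI systems, the stability of a fund depends on which systems they choose. Anand, Kazinnik, Leonello, and Panetti (2026) show this in a standard redemption game. Their Q-learning investors redeem too often, while their large language model (LLM) investors fail to coordinate. They treat each failure with a separate remedy, and conclude by calling for stress tests and for safeguards that work across architectures. But a regulator cannot simulate every architecture and every mixture of architectures. What can be guaranteed without knowing which systems are in use?

We answer this question for all systems that meet an individual performance standard. An investor's regret is what she could have gained by overriding her system with a fixed action at signals of her choice. We require regret of at most $K$ over $T$ independent episodes, and place no other restriction on how decisions are made. The game is that of Anand et al., with a uniform prior and both dominance regions. We make three contributions.

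First, we show that one architecture serves as a stress test for all the others. Under any information structure, expected redemptions are largest when investors start from a run and stay only after the accumulated evidence for staying exceeds their regret allowance. This rule is worst at every signal, and for every increasing convex loss from redemptions. It exceeds the allowance by at most one episode's payoff.

Second, we find when private signals make architecture irrelevant. With additive noise of size $\eta\to0$, the equilibrium run threshold converges to the global games threshold $\theta^*$. The worst-case threshold is instead an explicit function of $\eta\log(T/K)$, and it reaches $\theta^*$ only if this quantity diverges. If $T/K$ grows polynomially in $1/\eta$, runs can persist wherever they were possible without the signals.

Third, we solve the corresponding design problem. Among all information structures that let investors estimate the fundamental with mean error at most $\eta$, we find the lowest worst-case threshold when $T/K=\eta^{-1-p}$ and $\eta\to0$. It tends to $\theta^*$ as $p$ grows. A designer who controls investors' information can therefore replace an exponential horizon by a polynomial one under the same accuracy requirement. If she may also withhold most of the information, she can implement the efficient outcome up to $O(K)$ wrong decisions in expectation.

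These are worst-case results, and particular architectures may do much better. They are also uninformative about systems whose regret is proportional to $T$, such as Q-learners that lock into a dominated action.

**Outline.** Section II discusses earlier work. Section III presents the game and Section IV the class of architectures. Section V identifies the worst case, and Section VI analyzes remedies. Section VII concludes. Proofs are in the Appendix.

## II. Related Literature

Our paper belongs to the literature on strategic interaction among algorithms (Calvano et al., 2020; Banchio and Mantegazza, 2025). Financial crises have been studied with Q-learning agents (Yang, 2024), with LLM agents (Ruano and Rajan, 2026; Fu et al., 2026), and with both (Anand et al., 2026). These papers examine given systems, whereas we optimize over a class. Regret has been used to study Bayesian games by Hartline et al. (2015) and proposed as a regulatory standard by Hartline et al. (2024).

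We also contribute to the study of learning under strategic complementarities. Milgrom and Roberts (1990) show that adaptive play is eventually bounded by the extreme equilibria. Our first theorem is a sharp finite-horizon bound of this kind. Viossat and Zapechelnyuk (2013) relate a class of no-regret dynamics to fictitious play. Steiner and Stewart (2008) and Koh et al. (2025) connect particular learning processes to the contagion argument of global games (Carlsson and van Damme, 1993; Morris and Shin, 1998).

The closest work on speed is Wu et al. (2022). They construct dominance-solvable games in which standard algorithms need exponentially many rounds and very accurate approximate correlated equilibria remain far from equilibrium. They also give an algorithm that avoids the delay in self-play. The idea that each round of elimination multiplies the elapsed time appears in their paper. We identify the extremal process, obtain matching upper and lower exponents in a canonical global game, and optimize over information structures.

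Finally, our design results build on Rubinstein (1989), Kajii and Morris (1997), Oyama and Takahashi (2020), and Morris et al. (2024). We borrow from the last two papers the construction that ranks investors at random and hides their ranks. Our impossibility argument is a time-weighted version of the summation behind the critical path theorem of Kajii and Morris and its extension by Oyama and Takahashi. That literature determines whether a rare event can force coordination among exact optimizers. We determine how quickly it can do so among learners.

## III. Theoretical Framework

We use the model of Chen et al. (2010) in the form given by Anand et al. (2026). A fund has $N$ investors, of whom $A\ge2$ are active. Its illiquidity is $\lambda>0$, and $A\le N/(1+\lambda)$. The fundamental $\theta$ is uniform on $[0,1]$.

Redeeming pays $1$. If $W$ other investors redeem, staying pays $R\phi(W)$ with probability $\theta$ and zero otherwise. The expected gain from staying is

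$$g(\theta,W)=R\theta\phi(W)-1,\qquad \phi(W)=1-\frac{\lambda W}{N-W}. \tag{1}$$

On $\{0,\dots,A-1\}$, the function $\phi$ is positive, strictly decreasing and concave. The two dominance bounds and the global games threshold are

$$\underline\theta=\frac1R\;<\;\theta^*=\frac{A}{R\sum_{W=0}^{A-1}\phi(W)}\;<\;\overline\theta=\frac1{R\phi(A-1)}. \tag{2}$$

We assume $\overline\theta<1$. In particular, $R>1$ and $|g|\le R$. Efficiency requires redemption exactly when $\theta<\underline\theta$, but under complete information a run is an equilibrium for all $\theta\le\overline\theta$.

An *information structure* is a joint distribution of $\theta$ and signals $x_1,\dots,x_A$ in standard Borel spaces. A *policy* $s_i$ maps investor $i$'s signal to $1$ (redeem) or $0$ (stay). Her gain from staying at signal $x$, against the profile $s$, is

$$G_i(x,s)=\mathbb E\Big[g\Big(\theta,\sum_{j\ne i}s_j(x_j)\Big)\,\Big|\,x_i=x\Big]. \tag{3}$$

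We fix versions of the conditional distributions throughout. The gain $G_i$ is nonincreasing in $s$.

## IV. AI Architectures

### A. The performance standard

The game is played for $T$ episodes, with a fresh draw of the fundamental, the signals and the default outcome in each. An *architecture* is any random sequence of policy profiles $s_1,\dots,s_T$, jointly measurable in the randomness and the signal, such that $s_t$ is independent of the draw in episode $t$. Investors may use different systems, observe any part of the past, and share random seeds. An LLM with a given history in its prompt defines a random policy, and so does a Q-matrix with an exploration rule.

For each signal, define

$$n_i(x)=\mathbb E\sum_{t\le T}s_{i,t}(x),\qquad r_i(x)=\mathbb E\sum_{t\le T}s_{i,t}(x)G_i(x,s_t),\qquad r_i'(x)=-\mathbb E\sum_{t\le T}(1-s_{i,t}(x))G_i(x,s_t).$$

Here $n_i(x)$ counts the episodes in which the policy prescribes redemption at $x$. The terms $r_i(x)$ and $r'_i(x)$ are the gains from always staying and from always redeeming at $x$, holding the play of others fixed. An architecture has *regret at most $K$* if

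$$\mathbb E\max\{0,\;r_i(x_i),\;r_i'(x_i)\}\le K\quad\text{for every } i. \tag{4}$$

The zero in (4) matters: good performance at one signal cannot offset poor performance at another. Repeated equilibrium play has zero regret. With finitely many signals, running the bandit algorithm of Auer et al. (2002) separately at each signal gives $K=O(\sqrt T)$, whatever others do. We always take $K\ge2R$.

### B. Measuring fragility

The average share of redemptions at $\theta$ is

$$w(\theta)=\frac1{AT}\sum_i\mathbb E[n_i(x_i)\mid\theta].$$

In our limit results, the fund's parameters are fixed, while the information structure, $K$ and $T$ depend on $\eta\to0$. We say that the *worst-case threshold* is $c$ if the following two conditions hold for sequences of architectures with regret at most $K$:

- some sequence has $\int_0^c(1-w)\,d\theta\to0$;
- every sequence has $\int_c^1w\,d\theta\to0$.

Thus nearly universal runs are possible below $c$, and redemptions vanish above it.

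## V. Baseline Result: The Worst Architecture

Give each signal a finite allowance $h_i(x)\ge0$. The *reference architecture* is defined recursively by

$$s^*_{i,t}(x)=1\iff\sum_{u<t}G_i(x,s^*_u)\le h_i(x). \tag{5}$$

This is fictitious play from a pessimistic start. Equivalently, it is synchronous Q-learning on expected payoffs, with learning rate $1/t$ and initial value $1-h_i(x)$ for staying. Everyone redeems in the first episode, and an investor who switches to staying at a signal never switches back. Let $\tau_i(x)\in\{1,2,\dots,\infty\}$ be the number of episodes before the switch.

**Theorem 1:** *Fix any information structure, horizon $T$ and allowances $h$.*

*(i) Every architecture with $r_i(x)\le h_i(x)$ for all $i,x$ satisfies*
$$n_i(x)\le\min\{\tau_i(x),T\}\quad\text{for all } i,x.$$
*Its expected cumulative loss is at most that of the reference architecture, for every bounded loss function of $\theta$ and total redemptions that is nondecreasing and convex in redemptions.*

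*(ii) The reference architecture attains these bounds and satisfies $r_i(x)\le h_i(x)+R$ and $r'_i(x)\le0$.*

The intuition has two steps. Each redemption dilutes the remaining investors by more than the previous one, so a given number of redemptions causes the least regret when they are bunched together. Once they are bunched, the episodes can be ordered from the largest run to the smallest. An investor can then keep redeeming until she has used up both her allowance and the gains from the earlier runs. This is rule (5).

The proof uses only that $g$ is bounded by $R$, nonincreasing in $W$ and concave in $W$. It reduces a search over all architectures to one deterministic recursion.

## VI. Treatments

### A. Private signals

Let $x_i=\theta+\eta\xi_i$, where the $\xi_i$ are independent of $\theta$ and i.i.d. with a bounded density $f$ on $[-1,1]$. Anand et al. find that uniform noise of this form brings LLM investors close to the global games prediction.

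Let $Y$ be an independent exponential variable with mean one, and define

$$\Psi(k)=\mathbb E\,\phi\big(\#\{j\ge2:\ k(\xi_j-\xi_1)<Y\}\big),\qquad k\ge0. \tag{6}$$

If switching times fall by a factor $e^{k}$ for each increase of $\eta$ in the signal, $\Psi(k)$ is the average value of $\phi$ that an investor has seen by the time she switches. It increases strictly from $1/(R\overline\theta)$ to $1/(R\theta^*)$. For $\theta\in(\theta^*,\overline\theta]$, define $k(\theta)$ and $I(\theta)$ by

$$R\theta\,\Psi(k(\theta))=1,\qquad I(\theta)=\int_\theta^{\overline\theta}k(z)\,dz, \tag{7}$$

and set both to zero above $\overline\theta$. On $(\theta^*,\overline\theta]$, the function $I$ decreases strictly from $\infty$ to $0$. Let $\theta_S$ be its inverse, with $\theta_S(\infty)=\theta^*$.

**Theorem 2:** *With additive signals, let $\eta\to0$, $T/K\to\infty$ and $\eta\log(T/K)\to L\in[0,\infty]$. The worst-case threshold is $\theta_S(L)$. If $L=\infty$, every sequence of architectures with regret at most $K$ has $w\to\mathbf 1\{\theta<\theta^*\}$ in $L^1$.*

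Equilibrium play has zero regret and yields the threshold $\theta^*$. Hence all architectures that meet the standard have the same limit outcome if and only if $L=\infty$. At polynomial horizons we have $L=0$, and the worst-case threshold is $\overline\theta$, as under complete information.

Private signals remove runs by contagion from the upper dominance region. Each step advances a distance of order $\eta$, and for a learner it can multiply the elapsed time by a constant. More precise signals therefore lengthen the worst-case delay.

For illustration, take the calibration of Anand et al.: $N=50$, $A=30$, $R=2$, $\lambda=0.25$ and uniform noise. Equation (2) gives $\theta^*\approx0.57$ and $\overline\theta\approx0.76$, and numerical integration gives $I(0.6)\approx0.16$. At $\eta=0.01$, the leading factor $e^{I/\eta}$ is of order $10^7$.

### B. Private signals with revealed history

The delay also arises for ordinary algorithms that learn from realized payoffs. Divide the signal line into cells of width $\omega$. For each cell, an investor's Q-value is the average realized payoff from staying, actual or counterfactual, over all past episodes in which her signal fell in that cell. This combines private signals, synchronous updating and a complete, equally weighted history.

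**Proposition 1:** *Let signals be additive, $\omega\le\eta^2$ and $M\ge\omega^{-3}$. Suppose that everyone redeems in the first $M$ episodes. Afterwards, given the history, an investor stays with probability at most $\eta$ whenever her Q-value is at most $1-\eta$. If $\theta_0\in(\theta^*,\overline\theta)$ and $\limsup_{\eta\to0}\eta\log(T/M)<I(\theta_0)$, then $\int_0^{\theta_0}(1-w)\,d\theta\to0$.*

The condition covers greedy choice, exploration at rate at most $\eta$, and logit choice at temperature at most $\eta^2$. Under all of them, a panic of length $M$ sustains runs up to $\theta_0$ for at least $Me^{(I(\theta_0)-o(1))/\eta}$ episodes.

### C. Optimal accurate disclosure

Call an information structure *$\eta$-accurate* if each investor has an estimate $e_i(x_i)$ with $\mathbb E|e_i(x_i)-\theta|\le\eta$. Additive signals are one example. We now optimize over all such structures.

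For $p>0$ and $v_1\ge\dots\ge v_A>0$, define

$$b_r(v;p)=\phi(A-r)-\sum_{j<r}\big[\phi(A-j-1)-\phi(A-j)\big]\Big(\frac{v_r}{v_j}\Big)^p, \tag{8}$$

$$\Gamma(p)=\sup_v\frac{\sum_rv_rb_r(v;p)}{\sum_rv_r},\qquad \theta_D(p)=\frac1{R\,\Gamma(p)}. \tag{9}$$

The weight $v_r$ is proportional to an investor's belief that she is the $r$th to switch. The term $b_r$ is the average value of $\phi$ she has seen in that case. The function $\theta_D$ is continuous and nonincreasing, lies strictly between $\theta^*$ and $\overline\theta$, and tends to $\theta^*$ as $p\to\infty$. With two active investors,

$$\Gamma(p)=\phi(1)+(1-\phi(1))\max_{0\le v\le1}\frac{v(1-v^p)}{1+v}.$$

**Theorem 3:** *Let $\eta\to0$ and $T/K=\eta^{-1-p+o(1)}$, with $p>0$.*

*(i) For every sequence of $\eta$-accurate information structures, some sequence of architectures with regret at most $K$ has $\int_0^{\theta_D(p)}(1-w)\,d\theta\to0$.*

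*(ii) There is a family of $\eta$-accurate information structures, not depending on $K$, $T$ or $p$, whose worst-case threshold is $\theta_D(p)$.*

The optimal policy almost always reveals $\theta$ exactly. With probability of order $\eta$, an investor instead receives a blank message, which is sent mostly in strong states and makes staying dominant. Informed investors also receive a private level on a ladder, and staying spreads upward from the blank message.

Additive noise makes contagion pass through all the fundamentals between $\overline\theta$ and $\theta$, in order $1/\eta$ steps. A ladder on which probabilities grow geometrically reaches $\theta$ in order $\log(1/\eta)$ steps. A steeper ladder is shorter, but it makes each investor more worried that she is among the first to stay. Formula (9) resolves this trade-off, and part (i) shows that no other design does better.

### D. Opaque disclosure

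Accuracy keeps the threshold in Theorem 3 above $\theta^*$. Dropping that requirement gives a finite-horizon version of the implementation result of Morris et al. (2024).

**Proposition 2:** *There are a finite information structure and a constant $C$, depending only on the fund's parameters, such that for all $T$ and $K\ge2R$, every architecture with regret at most $K$ satisfies*
$$\int_0^1\big|w(\theta)-\mathbf 1\{\theta<\underline\theta\}\big|\,d\theta\le C\,\frac KT.$$

Collective inefficiency is then at most a constant multiple of the individual regret bound. Like Theorem 3(ii), this result requires that investors have no other information about the current fundamental.

## VII. Conclusions

In the redemption game, a regulator who knows investors' signal-by-signal regret bounds needs only one simulation to bound fragility across architectures. How much those bounds guarantee depends on disclosure. With additive private signals, the horizon needed to exclude a self-fulfilling run is exponential in precision. With optimally designed accurate signals it is polynomial, and with suitably opaque signals it is a constant multiple of regret.

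Two questions remain open. We have not determined the most optimistic architecture at finite $L$, nor the worst one when the gain from staying is not concave in redemptions. Our rearrangement argument does not apply in either case.

## Appendix A. The worst architecture

We first check that $s^*_t$ is nonincreasing in $t$. Suppose this holds up to episode $t$, so that $G_i(x,s_u^*)$ is nondecreasing for $u\le t$. If $s^*_{i,t}(x)=0$, the sum in (5) is positive. Its last term is then positive, and so is the next one, which gives $s^*_{i,t+1}(x)=0$. Hence $s_t^*=\mathbf 1\{\tau\ge t\}$, and $\tau_i(x)$ is the first $t$ with $\sum_{u\le t}G_i(x,s^*_u)>h_i(x)$.

For a profile $m$ of measurable switching times $m_i(x)\in[0,\infty]$, define

$$V_i(x;m)=\int_0^{m_i(x)}G_i\big(x,\mathbf 1\{m>u\}\big)\,du\qquad\text{when } m_i(x)<\infty.$$

The integrand is nondecreasing in $u$.

**Lemma 1:** *(a) If $m$ is finite and $V_i(x;m)\le h_i(x)$ for all $i,x$, then $m\le\tau$.*

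*(b) If $V_i(x;m)>h_i(x)+R$ whenever $m_i(x)<\infty$, then $\tau\le m$.*

*Proof.* (a) We show by induction on $t$ that $\tau_i(x)=t$ implies $m_i(x)\le t$. For $t'\le t$ and $u\in[t'-1,t')$, the induction hypothesis gives $\mathbf 1\{m>u\}\le s^*_{t'}$. Therefore

$$\int_0^tG_i(x,\mathbf 1\{m>u\})\,du\ge\sum_{t'\le t}G_i(x,s^*_{t'})>h_i(x)\ge0.$$

The integrand is thus positive for $u\ge t$. If $m_i(x)>t$, then $V_i(x;m)>h_i(x)$, a contradiction.

(b) The hypothesis forces $m>1$. We show by induction that $s_t^*\le\mathbf 1\{m\ge t\}$, which holds at $t=1$. Assume it up to $t$, and let $m_i(x)<t+1$. If $m_i(x)<t$, the investor has already switched. Otherwise, we have $s^*_{t'}\le\mathbf 1\{m>u\}$ for $t'\le t$ and $u\in[t'-1,t')$, so

$$\sum_{t'\le t}G_i(x,s^*_{t'})\ge\int_0^tG_i(x,\mathbf 1\{m>u\})\,du\ge V_i(x;m)-R>h_i(x).$$

Hence $s^*_{i,t+1}(x)=0$. □

**Proof of Theorem 1.** We use the following rearrangement inequality (Tchen, 1980). Among random vectors in $\{0,1\}^A$ with given marginals, the comonotone vector maximizes the expectation of every supermodular function.

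Fix $\theta$ and $x_1,\dots,x_A$. Draw $t$ uniformly from $\{1,\dots,T\}$ and set $z_j=s_{j,t}(x_j)$. Then $\mathbb Ez_j=n_j(x_j)/T$. The comonotone vector with these marginals is $z'_j=\mathbf 1\{n_j(x_j)>U\}$, with $U$ uniform on $[0,T]$.

The function

$$F(z)=-z_i\,g\Big(\theta,\sum_{j\ne i}z_j\Big)$$

is supermodular. Its cross differences involving $i$ are nonnegative because $g$ is nonincreasing in $W$. The others are nonnegative because $g$ is concave in $W$. Thus $\mathbb EF(z)\le\mathbb EF(z')$. Multiplying by $-T$ and integrating conditionally on $x_i=x$ gives

$$V_i(x;n)\le r_i(x)\le h_i(x).$$

Lemma 1(a) yields $n\le\tau$, and $n\le T$ by definition.

Now let $\Lambda$ be a loss function as in the statement. Convexity makes $\Lambda(\theta,\sum_jz_j)$ supermodular. Rearrangement and then monotonicity give

$$T\,\mathbb E\Lambda\Big(\theta,\sum_jz_j\Big)\le\int_0^T\Lambda\big(\theta,\#\{j:\tau_j(x_j)>u\}\big)\,du=\sum_{t\le T}\Lambda\Big(\theta,\sum_js^*_{j,t}(x_j)\Big).$$

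Integrating over $\theta$ and the signals proves (i).

For the reference architecture, $r_i(x)$ is the sum of the first $\min\{\tau_i(x),T\}$ gains. Without its last term this sum is at most $h_i(x)$, and the last term is at most $R$. All gains after the switch are positive, so $r'_i(x)\le0$. □

We will use two consequences repeatedly.

- If $\mathbb Eh_i(x_i)\le K/2$ for all $i$, the reference architecture has regret at most $K$.
- If an architecture has regret at most $K$, then $h_i=\max\{r_i,0\}$ satisfies $\mathbb Eh_i(x_i)\le K$. Any profile $m$ satisfying Lemma 1(b) for this $h$ gives $n\le m$.

## Appendix B. Additive signals

*Properties of $\Psi$ and $I$.* The count in (6) is nonincreasing in $k$, and falls with positive probability between any two values of $k$. Hence $\Psi$ is strictly increasing, and it is continuous because $Y$ has a density. At $k=0$ the count is $A-1$. As $k\to\infty$ it becomes $\#\{j\ge2:\xi_j\le\xi_1\}$, which is uniform on $\{0,\dots,A-1\}$. This gives the stated limits, and $k(\cdot)$ is continuous on $(\theta^*,\infty)$.

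Divide $[-1,1]$ into $\lceil2k\rceil$ equal intervals. By Cauchy–Schwarz, $\xi_1$ and $\xi_2$ share an interval with probability at least $1/\lceil2k\rceil$. Requiring also $\xi_2>\xi_1$ and $Y>1$ gives

$$\Psi(\infty)-\Psi(k)\ge\frac{\phi(0)-\phi(1)}{2e\lceil2k\rceil}.$$

At $k=k(\theta)$ the left side is $(\theta-\theta^*)/(R\theta\theta^*)$. Thus $k(\theta)$ grows at least as fast as a multiple of $1/(\theta-\theta^*)$, and $I(\theta)\to\infty$ as $\theta\downarrow\theta^*$.

We choose conditional distributions under which every signal is within $\eta$ of $\theta$. For $x\in[\eta,1-\eta]$, the uniform prior implies that the noise terms remain i.i.d. with density $f$ given $x_i=x$, and we use that version.

**Lemma 2:** *Let $a:[-1,2]\to[0,\infty)$ be continuous, and put $m^a(x)=\exp\big(\eta^{-1}\int_x^2a\big)$. Suppose that $\log m_j=\log(Mm^a)+o(1)$ uniformly for every $j$, where $M>0$ may depend on $\eta$. Then, uniformly over $x\in[\eta,1-\eta]$,*
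$$V_i(x;m)/m_i(x)=Rx\,\Psi(a(x))-1+o(1).$$

*Proof.* Since $e^{-Y}$ is uniform on $[0,1]$, the left side equals

$$\mathbb E\Big[g\Big(\theta,\#\Big\{j\ne i:\log\frac{m_i(x)}{m_j(x_j)}<Y\Big\}\Big)\,\Big|\,x_i=x\Big].$$

By uniform continuity of $a$, the logarithm is $a(x)(\xi_j-\xi_i)+o(1)$ uniformly. The density of $Y$ is at most one, so the error changes the count with probability $o(1)$. Finally, $|\theta-x|\le\eta$. □

**Proof of Theorem 2.** Throughout, $\eta$ is sufficiently small.

*Step 1: runs persist below the threshold.* Fix $\theta_0\in(\theta^*,\overline\theta)$ and a small $\varepsilon>0$, and set

$$a(x)=k(\max\{x,\theta_0\}+2\varepsilon),\qquad m=Mm^a. \tag{B1}$$

For $x\le\overline\theta-\varepsilon$, we have $R\Psi(a(x))=1/y$ for some positive $y\in[x+\varepsilon,1]$. Hence $Rx\Psi(a(x))-1\le-\varepsilon$, and Lemma 2 gives

$$V_i(x;m)\le-\tfrac\varepsilon2\,m(x)\qquad\text{for } x\in[\eta,\overline\theta-\varepsilon]. \tag{B2}$$

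For $x<\eta$, redeeming is dominant, so $V_i\le0$. For $x>\overline\theta-\varepsilon$, we have $m(x)=M$, so $V_i\le RM$.

Take $M=K/(2R)$ and $h\equiv K/2$. The reference architecture has regret at most $K$, and Lemma 1(a) gives

$$\tau_i(x)\ge m(x)\ge Me^{I(\theta_0+2\varepsilon)/\eta}\qquad\text{for } x\le\theta_0.$$

If $L<\infty$ and $\theta_0<\theta_S(L)$, choose $\varepsilon$ with $I(\theta_0+2\varepsilon)>L$. Then $\tau_i(x)\ge T$ for $x\le\theta_0$, so $w=1$ on $[0,\theta_0-\eta]$. Let $\theta_0\uparrow\theta_S(L)$.

*Step 2: redemptions vanish above the threshold.* Take any architecture with regret at most $K$, put $h_i=\max\{r_i,0\}$, and fix $\theta_0\in(\theta_S(L),1)$. It suffices to show that

$$\mathbb E\big[n_i(x_i)\mathbf 1\{x_i\ge\theta_0\}\big]=o(T). \tag{B3}$$

If $L=0$, then $\theta_0>\overline\theta$, so $G_i\ge\kappa$ on these signals for some $\kappa>0$. Thus $n_i\le h_i/\kappa$ there, and (B3) follows from $K=o(T)$.

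If $L>0$, choose $\varepsilon>0$ with $I(\theta_0)+2\varepsilon<L$, and set $a(x)=k(\max\{x,\theta_0\})+\varepsilon$. By strict monotonicity of $\Psi$ and compactness, there is $\kappa>0$ with $Rx\Psi(a(x))-1\ge2\kappa$ on $[\theta_0,1]$. Reduce $\kappa$ if necessary so that $G_i\ge\kappa$ for $x>1-\eta$, where staying is dominant.

Let $B_i=\{x:h_i(x)>K/\eta^2\}$. By Markov's inequality, $\Pr(x_i\in B_i)\le\eta^2$. With $M=(K/\eta^2+2R)/\kappa$, define

$$m_i(x)=\begin{cases}Mm^a(x)&\text{if } x\ge\theta_0\text{ and } x\notin B_i,\\ \infty&\text{otherwise.}\end{cases}$$

For $x\in[\theta_0,1-\eta]\setminus B_i$, compare $V_i(x;m)$ with $V_i(x;Mm^a)$. The infinite values below $\theta_0$ change nothing, since $m^a$ is decreasing. The posterior density of $\theta$ is at most $\|f\|_\infty/\eta$ and signals are independent given $\theta$, so

$$\Pr(x_j\in B_j\mid x_i=x)\le\|f\|_\infty\,\eta.$$

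The sets $B_j$ therefore change $V_i/m_i$ by $O(\eta)$. By Lemma 2, and by dominance for $x>1-\eta$,

$$V_i(x;m)\ge\kappa\,m_i(x)\ge\kappa M>h_i(x)+R$$

whenever $m_i(x)$ is finite. Hence $n\le m$. The left side of (B3) is at most $\eta^2T+Me^{(I(\theta_0)+2\varepsilon)/\eta}=o(T)$.

*Step 3: if $L=\infty$, staying vanishes below $\theta^*$.* Fix $\theta_0\in(0,\theta^*)$. Choose $z,\kappa>0$ with

$$R\theta_0\,\mathbb E\phi\big(\#\{j\ge2:\xi_j-\xi_1\le-z\}\big)\le1-2\kappa.$$

This is possible because the left side tends to $\theta_0/\theta^*$ as $z\downarrow0$. For $x\le\theta_0$ and every profile $s$,

$$G_i(x,s)\le-\kappa+R\sum_{j\ne i}\Pr\big(x_j\le x-z\eta,\ s_j(x_j)=0\mid x_i=x\big).$$

For $x\ge\eta$, this follows by comparison with the profile that redeems exactly at signals up to $x-z\eta$. For $x<\eta$, it follows from dominance.

Let $S(c)=\sum_i\mathbb E[(T-n_i(x_i))\mathbf 1\{x_i\le c\}]$. Apply the inequality to $s_t$, multiply by $1-s_{i,t}(x)$, take expectations over the architecture and over signals $x\le c\le\theta_0$, and sum over $i$ and $t$. By (4),

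$$-AK\le-\kappa S(c)+RA\,S(c-z\eta).$$

Since $S(c)=0$ for $c<-\eta$, iterating $O(1/\eta)$ times gives $S(\theta_0)\le Ke^{O(1/\eta)}=o(T)$. Together with Step 2, this proves both claims for $L=\infty$. □

**Proof of Proposition 1.** Choose a small $\varepsilon$ with $I(\theta_0+2\varepsilon)>\limsup\eta\log(T/M)$, and take $a$ from (B1). Let $m(x)$ be the value of $Mm^a$ at the left endpoint of the cell of $x$. Since $\omega/\eta\to0$, Lemma 2 applies and (B2) holds for this $m$.

Call a cell *interior* if it lies in $[\eta,\overline\theta-\varepsilon]$. Such a cell has probability $\omega$. For each investor and interior cell, consider the number of visits in the first $t$ episodes and the sum of realized gains from staying on those visits. Subtracting their compensators (the sums of conditional expected increments) gives martingales with increments bounded by $2R$.

By Azuma's inequality and a union bound, all these martingales are at most $\varepsilon t\omega/16$ in absolute value for all $t\ge M$, except with probability

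$$O\Big(\omega^{-1}\sum_{t\ge M}e^{-ct\omega^2}\Big)=O\big(\omega^{-3}e^{-c/\omega}\big)=o(1),$$

where $c>0$ is a constant.

Outside this exceptional event, we prove the following by induction on $t$. At every signal $x\ge2\eta$ with $m(x)\ge t$, the conditional probability of staying in episode $t$ is at most $\eta$.

The claim holds for $t\le M$. Assume it up to some $t\ge M$, and let $x\ge2\eta$ satisfy $m(x)\ge t+1$. Since $m(x)>M$, the cell of $x$ starts below $\overline\theta-2\varepsilon$ and is interior. Let $y$ belong to this cell. If $y<4\eta$, then $G_i(y,\cdot)\le-\varepsilon/4$ by dominance. Otherwise all other signals are at least $2\eta$, and the induction hypothesis gives

$$\begin{aligned}\sum_{t'\le t}\mathbb E[G_i(y,s_{t'})\mid\text{history before }t']&\le\sum_{t'\le t}G_i(y,\mathbf 1\{m\ge t'\})+AR\eta t\\&\le\int_0^{t+1}G_i(y,\mathbf 1\{m>u\})\,du+R+AR\eta t\\&\le-\varepsilon t/4.\end{aligned}$$

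The last step uses $t\ge M\to\infty$ and (B2). The integrand is nondecreasing and $t+1\le m(y)$, so its average over $[0,t+1]$ is at most $-\varepsilon/2$.

Integrating over the cell, the compensator of realized gains is at most $-\varepsilon t\omega/4$. The realized sum is therefore at most $-\varepsilon t\omega/8$, and the number of visits lies in $(0,2t\omega]$. The Q-value is at most $1-\varepsilon/16\le1-\eta$, which completes the induction.

Finally, $m(x)\ge T$ for $x\le\theta_0$. At signals in $[2\eta,\theta_0]$, investors thus stay with probability at most $\eta+o(1)$ in every episode. □

## Appendix C. Disclosure

*Properties of $\Gamma$.* Given $v$, let $m_r$ be proportional to $v_r^{-p}$, so that $m_1\le\dots\le m_A$. Telescoping $\phi$ over the switching times gives

$$b_r(v;p)=\frac1{m_r}\int_0^{m_r}\phi\big(\#\{j:m_j>u\}-1\big)\,du. \tag{C1}$$

The integrand is nondecreasing in $u$ and does not depend on $r$. Hence $b_r$ is nondecreasing in $r$, and $\phi(A-1)\le b_r\le\phi(A-r)$. After normalizing $v_1=1$, the ratio in (9) extends continuously to the compact set of ordered nonnegative vectors, with zero weights contributing nothing.

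The function $\Gamma$ is nondecreasing by (8). It is continuous because $\sup_{z\in[0,1]}|z^{p'}-z^p|\to0$ as $p'\to p>0$. Any strictly decreasing $v$ shows that $\Gamma(p)>\phi(A-1)$.

Chebyshev's sum inequality bounds the ratio in (9) by $A^{-1}\sum_W\phi(W)$, strictly unless $v$ is constant. For constant $v$, the ratio is $\phi(A-1)$. Compactness therefore gives $\Gamma(p)<A^{-1}\sum_W\phi(W)$. Taking $v$ strictly decreasing and nearly constant, and then letting $p\to\infty$, shows that this bound is the limit of $\Gamma$. These facts give the stated properties of $\theta_D$.

**Proof of Theorem 3(i).** Fix $0<\theta_0<\theta_1<\theta_D(p)$, and choose $p'>p$ with $\kappa=1-R\theta_1\Gamma(p')>0$.

*Step 1: separating weak from strong fundamentals.* Let $E_c$ be the event that $\mathbf 1\{e_i(x_i)\le c\}\ne\mathbf 1\{\theta\le c\}$ for some $i$. Then

$$\int\Pr(E_c)\,dc\le\sum_i\mathbb E|e_i(x_i)-\theta|\le A\eta.$$

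Some $c\in[\theta_0,\theta_1]$ therefore has $\Pr(E_c)\le\delta=A\eta/(\theta_1-\theta_0)$. Write $E=E_c$, and call a signal *low* if $e_i(x)\le c$. Outside $E$, all signals are low when $\theta\le c$, and none is low when $\theta>c$.

*Step 2: the initial delay.* Set $M=K/(2R\delta)$ and $h_i(x)=RM\Pr(E\mid x_i=x)$. Then $\mathbb Eh_i\le K/2$, so the reference architecture has regret at most $K$.

Let $m$ equal $M$ at low signals and zero elsewhere. Outside $E$, an investor with a low signal has gain $g(\theta,A-1)<0$ until time $M$, because $c<\overline\theta$. Thus $V_i(x;m)\le h_i(x)$ everywhere. Lemma 1(a) gives $\tau\ge M$ at all low signals.

*Step 3: the speed of contagion.* Define

$$v_i=\mathbf 1\{x_i\text{ is low}\}\,\big(M/\tau_i(x_i)\big)^{1/p'}\in[0,1].$$

When $v_i>0$, let

$$\gamma_i=\frac1{\tau_i(x_i)}\int_0^{\tau_i(x_i)}g\big(\theta,\#\{j\ne i:\tau_j(x_j)>u\}\big)\,du,$$

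and set $\gamma_i=0$ otherwise. An investor switches only after her cumulative gain is positive, so $\mathbb E[\gamma_i\mid x_i]\ge0$. Since $v_i$ depends only on $x_i$,

$$\mathbb E\sum_iv_i\gamma_i\ge0.$$

On $E$, the sum is at most $AR$. Outside $E$, it is zero when $\theta>c$. Outside $E$ and with $\theta\le c$, order the investors by their switching times. Equations (C1) and (9) give

$$\sum_iv_i\gamma_i=\sum_rv_r\big(R\theta\,b_r(v;p')-1\big)\le-\kappa\sum_iv_i.$$

Consequently,

$$\mathbb E\Big[\mathbf 1\{\theta\le c,\ E\text{ does not occur}\}\sum_iv_i\Big]\le AR\delta/\kappa.$$

At a low signal, $\tau_i<T$ implies $v_i>(M/T)^{1/p'}$. Markov's inequality and $T/M=\eta^{-p+o(1)}$ now yield

$$\Pr\big(\tau_i(x_i)<T,\ \theta\le c\big)\le\delta+\frac{AR\delta}\kappa\Big(\frac TM\Big)^{1/p'}=\eta^{1-p/p'+o(1)}\to0.$$

Thus $\int_0^{\theta_0}(1-w)\,d\theta\to0$. A diagonal argument with $\theta_0\uparrow\theta_D(p)$ completes the proof. □

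The remaining proofs use the following ladder.

**Lemma 3:** *Suppose that $\theta_1>\theta_D(p)$. There are $q>1$, $\kappa>0$, $C_0\ge1$ and an integer $\ell$ such that, for every integer $J\ge0$, some random levels $y_1,\dots,y_A\in\{0,\dots,J+\ell\}$ have the following properties.*

*(a) Every possible value of $y_i$ has probability at least $q^{-J}/C_0$, and $\Pr(y_i<\ell)\le C_0q^{-J}$.*

*(b) For every possible value $y\ge\ell$,*
$$R\theta_1\,\mathbb E\Big[q^{-py}\int_0^{q^{py}}\phi\big(\#\{j\ne i:q^{py_j}>u\}\big)\,du\ \Big|\ y_i=y\Big]\ge1+\kappa.$$

*Proof.* By (9) and continuity, there are $q>1$, $\kappa>0$ and integers $0=\ell_1\le\dots\le\ell_A=\ell$ such that $v_r=q^{-\ell_r}$ satisfies

$$R\theta_1\sum_rv_rb_r(v;p)\ge(1+\kappa)\sum_rv_r.$$

Draw $H\in\{0,\dots,J\}$ with probabilities proportional to $q^H$. Independently, rank the investors uniformly at random, and give rank $r$ the level $H+\ell_r$. The normalizing constant for $H$ lies between $q^J$ and $q^{J+1}/(q-1)$, which proves (a).

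Given a level $y\ge\ell$, the possible ranks are those with $y-\ell_r\le J$. They form an upper interval of ranks, and their probabilities are proportional to $q^{y-\ell_r}$, hence to $v_r$. By (C1), the time average in (b) equals $b_r(v;p)$ at rank $r$. Since $b_r$ is nondecreasing in $r$, restricting to an upper interval cannot lower its weighted mean. □

**Proof of Theorem 3(ii).** For $\theta>\theta^*$, let $\pi(\theta)=\inf\{p'>0:\theta_D(p')<\theta\}$, which is finite and nonincreasing. Put $\theta^+=(1+\overline\theta)/2$.

*Step 1: the policy.* Fix an integer $\nu\ge1$ and let $\theta^j=\theta^*+j(1-\theta^*)/(\nu+1)$. For $j=1,\dots,\nu$, assign to the interval $[\theta^j,\theta^{j+1})$ a ladder from Lemma 3 with $\theta_1=\theta^j$ and exponent $p_j=\pi(\theta^j)+1/\nu$. For each ladder, take the least $J$ with $C_0q^{-J}\le\varepsilon_0\eta$, where $\varepsilon_0\in(0,1/2)$ is chosen below. Messages are sent as follows.

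- If $\theta>\theta^+$, then with probability $\eta/2$ everyone receives a blank message.
- Otherwise, if $\theta<\theta^1$, everyone is told $\theta$.
- In the remaining cases, levels are drawn from the ladder assigned to $\theta$. Investor $i$ receives the blank message if $y_i<\ell$, and $(\theta,y_i)$ otherwise.

An investor receives the blank message with probability at most $\eta$, so the structure is $\eta$-accurate. Blanks of the first kind have probability $\eta(1-\theta^+)/2$, and the others have probability at most $\varepsilon_0\eta$. For small $\varepsilon_0$, the mean of $\theta$ given a blank therefore exceeds $\overline\theta$ by a fixed amount. Choose $\kappa>0$ valid for all $\nu$ ladders and such that $G_i(\text{blank},\cdot)\ge\kappa$.

Below, $C_\nu$ denotes constants independent of $\eta$, $K$ and $T$. We have $q^J\le C_\nu/\eta$, and every possible message $(\theta,y)$ has density at least $\eta/C_\nu$.

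*Step 2: bounding redemptions.* Take any architecture with regret at most $K$, and put $h_i=\max\{r_i,0\}$. Define

$$\mu_0=\frac1\kappa\Big(2R+\sum_ih_i(\text{blank})\Big),\qquad\mu(\theta)=\mu_0+\frac1\kappa\sum_{i,y}h_i(\theta,y),$$

where the last sum runs over possible messages. The lower bounds on message probabilities give

$$\mu_0+\int_{\theta^1}^1\mu(\theta)\,d\theta\le C_\nu K/\eta.$$

Set $m(\text{blank})=\mu_0$. On the $j$th interval set $m(\theta,y)=\mu(\theta)q^{p_jy}$, and set $m=\infty$ at messages revealing $\theta<\theta^1$.

An investor whose level $y'$ is hidden by a blank has switching time $\mu_0\le\mu(\theta)q^{p_jy'}$, which can only raise the gains of others. Lemma 3(b), together with dominance at the blank message, gives $V_i\ge\kappa m_i>h_i+R$ wherever $m_i$ is finite. Hence $n\le m$, and

$$T\int_{\theta^j}^{\theta^{j+1}}w\,d\theta\le q^{p_j(J+\ell)}\int_{\theta^1}^1\mu\,d\theta\le C_\nu K\eta^{-1-p_j}. \tag{C2}$$

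*Step 3: refining the grid.* Let $\nu\to\infty$ as $\eta\to0$, slowly enough that $\nu C_\nu\le\log(1/\eta)$. This family does not depend on $K$, $T$ or $p$.

Fix $\theta_D(p)<\theta'<\theta_0<1$. Continuity of $\theta_D$ gives $\pi(\theta')<p$. Eventually $[\theta_0,1]$ is covered by intervals with $\theta^j\ge\theta'$, and these have $p_j\le\pi(\theta')+1/\nu$. By (C2),

$$\int_{\theta_0}^1w\,d\theta\le\eta^{\,p-\pi(\theta')+o(1)}\to0.$$

Let $\theta_0\downarrow\theta_D(p)$. Together with part (i), this shows that the worst-case threshold is $\theta_D(p)$. □

**Proof of Proposition 2.** Concavity gives $A^{-1}\sum_W\phi(W)\ge(\phi(0)+\phi(A-1))/2$. Hence $\theta^*$ is at most the harmonic mean of $\underline\theta$ and $\overline\theta$, and

$$\theta^*<\frac{\underline\theta+1}2=\mathbb E[\theta\mid\theta\ge\underline\theta].$$

Choose $\theta_1$ strictly between these two numbers, choose $p$ with $\theta_D(p)<\theta_1$, and take the ladder of Lemma 3.

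If $\theta<\underline\theta$, send everyone the message "weak." If $\theta>(1+\overline\theta)/2$, send everyone a blank with a fixed probability $\delta>0$. Take $\delta$ small enough that the mean of $\theta$ on the remaining event is at least $\theta_1$. On that event, draw levels independently of $\theta$. Tell each investor only her level, or send her a blank if it is below $\ell$. Fix $J$ large enough that the mean of $\theta$ given a blank exceeds $\overline\theta$, and reduce $\kappa$ so that $G_i(\text{blank},\cdot)\ge\kappa$.

There are finitely many messages, so (4) gives $r_i,r'_i\le C_1K$ at each of them, for a constant $C_1$. At "weak" we have $G_i\le-1/2$, and hence $T-n_i\le2C_1K$.

For the other messages, put $h\equiv C_1K$ and $\mu=(C_1K+2R)/\kappa$. Set $m(\text{blank})=\mu$, $m(y)=\mu q^{py}$ and $m(\text{weak})=\infty$. On the event where levels are drawn, they are independent of $\theta$, and $g$ is affine in $\theta$. Lemma 3(b), together with dominance at the blank message, therefore gives $V_i\ge\kappa m_i>h_i+R$ wherever $m_i$ is finite. Thus $n_i\le\mu q^{p(J+\ell)}=O(K)$ at every message sent when $\theta\ge\underline\theta$. Adding the two bounds proves the result. □
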